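# Sharp limits on the power of double cone tests against a linear regression model

Claude

*Autonomous unpublished manuscript*

## Abstract

The double cone test of Sen and Meyer compares a linear model with the union of a convex cone and its negative, and is consistent far outside that union. We determine how powerful such a test can be, for Gaussian errors and a target power above twice the level. Over all closed convex cones, we characterize up to constants the detection radii attainable on a dyadic chain of subspaces whose dimension is at most a small fraction of the sample size. It follows that no cone adapts to smoothness: a test that is rate-optimal over one Sobolev ellipsoid of order above $1/4$ has no better rate over any smoother one. For equally spaced designs we find the exact Hölder separation rates, logarithms included, of the univariate tests of constancy, linearity and higher polynomial fit. On a grid, the multivariate test of linearity misses the minimax rate by a power of $n$ for every smoothness above $d/4$. Finally, we give a polyhedral cone that meets the hypotheses of Sen and Meyer's unbiasedness theorem and whose test is biased.

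## 1 Introduction

Suppose that we observe
$$Y=\theta_0+\sigma\epsilon\in\mathbb R^n,$$
with $\epsilon$ standard normal and $\sigma$ unknown, and wish to decide whether $\theta_0$ lies in a given $k$-dimensional subspace $\mathcal S$. Sen and Meyer (2013) choose a closed convex cone $\mathcal I\supsetneq\mathcal S$ and reject for large values of
$$T(Y)=\frac{\max_{\pm}\|\Pi(Y|\pm\mathcal I)-\Pi(Y|\mathcal S)\|^2}{\|Y-\Pi(Y|\mathcal S)\|^2},$$
where $\Pi$ denotes projection. The test is exact and needs no bandwidth, and in their examples it is consistent against fixed regression functions outside $\mathcal I\cup-\mathcal I$. We ask how small a departure it can detect, and how much a better cone could gain.

Fix a level $\alpha$ and a target power $\beta$ with $0<2\alpha<\beta<1$. For a subspace $V\perp\mathcal S$, let $r(V)$ be the infimum of the $r$ such that the power is at least $\beta$ at every $\theta_0\in V$ with $\|\theta_0\|\ge\sigma r$. We show that every cone satisfies
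$$r(V)\,r(W)\ge c\sqrt{\dim W}\qquad\text{whenever }\dim V,\dim W\ge2. \tag{1.1}$$
So a double cone test with parametric power on one plane needs $r(W)^2\gtrsim\dim W$ on every $W$. This is the order of the error in *estimating* a signal in $W$, whereas the $F$-test for $W$ needs only $\sqrt{\dim W}$ when $\dim W\le(n-k)/2$. Inequality (1.1) combines two of three obstructions found in Theorem 3.1. Theorem 3.2 constructs cones showing that there are no others.

For the three examples of Sen and Meyer, with regular designs and distance measured in the empirical $L_2$ norm, we obtain the following.

**Example 1:** The increasing/decreasing test of constancy has separation rate $(\sqrt{\log n}/n)^{s/(2s+2)}$ over a Hölder ball of order $s$. Over a bounded variation ball the rate is $n^{-1/4}(\log n)^{1/8}$.

**Example 2:** The convex/concave test of linearity has rate $(\sqrt{\log n}/n)^{s/(2s+4)}$. For $s=2$ this is again $n^{-1/4}(\log n)^{1/8}$, while the minimax rate is $n^{-4/9}$.

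**Example 3:** With $d\ge2$ predictors and $s>d/4$, the convex/concave test is slower than the minimax rate $n^{-2s/(4s+d)}$ by a power of $n$.

The closest earlier work concerns one-sided cone tests with known variance. Wei, Wainwright and Guntuboyina (2019) find the separation radius for alternatives inside a given cone, and give a cone for which the likelihood ratio test is suboptimal. Han, Sen and Shen (2022) express the asymptotic power through the mean shift of the statistic, and apply this to shape-constrained alternatives. Our alternatives are not tied to the cone, and we optimize over the cone itself.

The minimax rates quoted above go back to Ingster (1993). Janssen (2000) showed that any test has nearly flat local power outside a finite-dimensional space. Even so, general tests adapt to smoothness at the cost of a power of $\log\log n$; see Spokoiny (1996) and Baraud, Huet and Laurent (2003). For double cone tests we show that the cost is a power of $n$.

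Section 2 sets up notation and two lemmas. Section 3 states the lower bound and the matching construction, Section 4 treats the examples, and Section 5 gives the biased test. The longer proofs are in the Appendix.

## 2 Preliminaries

By invariance we take $\sigma=1$ and work in $\mathcal S^\perp$, of dimension $N=n-k\ge3$. Thus $Y=\theta+g$, with $g$ standard normal in $\mathcal S^\perp$. Let $K=\mathcal I\cap\mathcal S^\perp$, let $K^\circ$ be its polar, and let $\Pi$ be the projection onto $K$. The standing assumptions of Sen and Meyer amount to:

- (A1) $K$ contains no line;
- (A2) $\langle u,v\rangle\ge0$ for all $u,v\in K$.

Our lower bounds use neither. Our constructions satisfy both.

Put
$$f(y)=\|\Pi y\|^2=\operatorname{dist}(y,K^\circ)^2=\max_{u\in K}\{2\langle y,u\rangle-\|u\|^2\}. \tag{2.1}$$
Since $y-\Pi y\in K^\circ$,
$$f(y+\theta)\le f(y)+2\langle\theta,\Pi y\rangle+\|\theta\|^2. \tag{2.2}$$
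We have $T(y)=F(y)^2/\|y\|^2$, where $F$ is the seminorm
$$F(y)=\max_\pm\|\Pi(\pm y)\|=\sup\{|\langle y,u\rangle|:u\in K,\ \|u\|\le1\}.$$
Write $\delta=\mathbb Ef(g)$ and $\bar u=\mathbb E\Pi g$.

We use two standard facts. First, a 1-Lipschitz function of $g$ has variance at most 1 (the Gaussian Poincaré inequality).

Second, for any closed convex cone $\mathcal C$, the pair $(\|\Pi(g|\mathcal C)\|^2,\|\Pi(g|\mathcal C^\circ)\|^2)$ is a mixture over $i=0,\dots,N$ of independent pairs $(\chi^2_i,\chi^2_{N-i})$. The weights are the *intrinsic volumes* of $\mathcal C$. Their generating polynomial is multiplicative under products of cones. For polyhedral $\mathcal C$, the $i$th weight is the probability that the projection lies in the relative interior of an $i$-dimensional face. See McCoy and Tropp (2014).

The $\chi_i$ densities, $i\ge1$, are uniformly bounded, and $x\mapsto x-a\sqrt{x^2+y^2}$ has slope at least $1-a$. Hence, for $0\le a<1$ and any interval $I$,
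$$\mathbb P\big(\Pi(g|\mathcal C)\ne0,\ \|\Pi(g|\mathcal C)\|-a\|g\|\in I\big)\le C|I|/(1-a). \tag{2.3}$$

Constants $c,C$ depend only on $\alpha,\beta$ and, in statements about smoothness classes, on the fixed parameters of the class and the null model. Terms $O_p(1)$ are tight uniformly in everything else.

### 2.1 Testing

Let $c_\alpha$ be the $(1-\alpha)$-quantile of $T(g)$, and let $\pi(\theta)=\mathbb P(T(\theta+g)>c_\alpha)$ be the power. The test rejects when $U(Y)>0$, where $U(y)=F(y)^2-c_\alpha\|y\|^2$. Our bounds are expressed through
$$\lambda=\sqrt{Nc_\alpha}.$$

**Lemma 2.1.** (i) $c\le\lambda\le\sqrt N$, and $\mathbb EF(Pg)^2\le C\lambda^2$ for every orthogonal projector $P$. In particular $\delta\le C\lambda^2$.

(ii) If $a\ge0$ and $F(g)\le a+O_p(1)$, then $\lambda\le a+C$. In particular $\lambda\le\sqrt\delta+C$.

*Proof.* Since $\mathbb P(\|g\|>2\sqrt N)\le1/4$ and $\alpha<1/2$, we have $\mathbb P(F(g)\le2\lambda)\ge1/4$. As $F(g)\ge|\langle g,u\rangle|$ for a unit vector $u\in K$, this gives $\lambda\ge c$. With $\operatorname{Var}F(g)\le1$ it also gives $\mathbb EF(g)^2\le C\lambda^2$, and Jensen's inequality passes this bound to $Pg$.

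For (ii) we may assume that $a\le\sqrt N$ and $N$ is large. Since $\|g\|\ge\sqrt N-O_p(1)$, we get $\lambda\le(a+C)/(1-C/\sqrt N)\le a+C'$. ∎

**Lemma 2.2.** Suppose $c_\alpha\le1-\gamma^2$ with $\gamma>0$. There is $\eta=\eta(\alpha,\gamma)>0$ such that every random variable $Z\ge0$ with $\mathbb EZ\le\eta\lambda$ satisfies $\mathbb P(U(g)+Z>0)\le2\alpha$.

*Proof.* Let $H=F(g)-\sqrt{c_\alpha}\|g\|$. Since $F(g)>0$ almost surely, (2.3) applied to $\pm K$ gives $\mathbb P(H>-t)\le\alpha+Ct/\gamma^2$. If $U(g)+Z>0$, $Z\le t^2\lambda$ and $\|g\|\ge t\sqrt N$, then
$$H=\frac{U(g)}{F(g)+\sqrt{c_\alpha}\|g\|}>-t.$$
Using $\mathbb E(N/\|g\|^2)\le3$, the probability in question is at most $\alpha+Ct/\gamma^2+\eta/t^2+3t^2$. Choose $t$ small, and then $\eta$. ∎

## 3 Our results

For $D\ge2$, $\mu>0$ and $p\in[0,1]$, define (with $1/0=\infty$)
$$\Psi(D;\mu,p)=\max\Big\{\mu,\ \frac D\mu,\ \min\Big(\frac D{\mu p},\sqrt{\mu D}\Big)\Big\}.$$

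**Theorem 3.1.** Let $K\neq\{0\}$ be any closed convex cone, and let $V_1,\dots,V_J\subset\mathcal S^\perp$ be mutually orthogonal subspaces of dimensions $D_j\ge2$. There are $p_j\ge0$ with $\sum p_j\le1$ for which the following holds. For each $j$ and each $0<R\le\Psi(D_j;\lambda,p_j)$, some $\theta\in V_j$ has $cR\le\|\theta\|^2\le R$ and $\pi(\theta)<\beta$. In particular,
$$r(V_j)^2\ge c\,\Psi(D_j;\lambda,p_j).$$

The first term of $\Psi$ says that a large cone has a noisy statistic. The second says that a small cone responds weakly to a typical direction in a large subspace. Multiplying these two bounds gives (1.1). The third says that orthogonal subspaces share one budget of sensitivity.

The next result shows that all three bounds can be met at once.

**Theorem 3.2.** There is a constant $\kappa_0>0$ with the following property. Let $W_1\subset\dots\subset W_J\subset\mathcal S^\perp$ have $\dim W_j=2^j$ and projectors $P_j$, where $8\le2^J\le\kappa_0N$. Let $\mu\ge1$, and let $p_j\ge0$ satisfy $\sum p_j\le1$. Then there is a closed convex cone $K$, with nonempty interior in $\mathcal S^\perp$ and satisfying (A1) and (A2), such that $\pi(\theta)\ge\beta$ whenever
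$$\|P_j\theta\|^2\ge\max\{\|\theta\|^2/2,\ C\Psi(2^j;\mu,p_j)\}\quad\text{for some }j.$$
In particular, $r(W_j)^2\le C\Psi(2^j;\mu,p_j)$ for all $j$.

Apply Theorem 3.1 with $V_1=W_1$ and $V_j=W_j\ominus W_{j-1}$. The two theorems then give the promised characterization: *up to constant factors, some double cone test has $r(W_j)\le r_j$ for all $j$ if and only if $r_j^2\ge\Psi(2^j;\mu,p_j)$ for all $j$, for some such $\mu$ and $(p_j)$.*

### 3.1 Adaptation to smoothness

The separation rate over a class $\Theta$ of mean vectors is
$$\rho_n(\Theta)=\inf\{\rho:\text{the power is at least }\beta\text{ at all }\theta_0\in\Theta\text{ with }\operatorname{dist}(\theta_0,\mathcal S)^2\ge n\rho^2\}.$$
Fix $k$. For an orthonormal basis $e_1,\dots,e_N$ of $\mathcal S^\perp$, let $\rho_n(s)$ be the rate over the Sobolev ellipsoid $\{\theta:\sum_i i^{2s}\langle\theta,e_i\rangle^2\le n\}$. For $s>1/4$ the minimax rate is $n^{-2s/(4s+1)}$.

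**Corollary 3.3.** Let $s,t>1/4$ and let $n$ be large.

(a) Every double cone test satisfies
$$\rho_n(s)^2\ge c\max\{\lambda/n,\ (n\lambda)^{-2s/(2s+1)}\},\qquad \rho_n(s)^{1+1/(2s)}\rho_n(t)\ge c/n.$$

(b) Given $\mu\in[1,\sqrt n]$ and a fixed finite set of orders $s>1/4$, one cone satisfying (A1) and (A2) has
$$\rho_n(s)^2\le C\max\{\mu/n,\ (n\mu)^{-2s/(2s+1)}\}$$
for all of them. If $n\mu$ is replaced by $n\mu/\log n$, one cone serves every $s>1/4$.

*Proof.* (a) Apply Theorem 3.1 to $\operatorname{span}(e_1,e_2)$ with $R=\lambda$. Apply it again to $\operatorname{span}(e_1,\dots,e_D)$ with $D=\lfloor(n\lambda)^{1/(2s+1)}\rfloor=o(n)$ and $R=D/\lambda$. Both resulting vectors lie in the ellipsoid. The second inequality follows by eliminating $\lambda$.

(b) Take $W_j=\operatorname{span}(e_1,\dots,e_{2^j})$ with $J$ maximal. Let $1/p$ be the number of orders, or $J$ in the second case. For each $s$ choose $j$ with $2^j\asymp(n\mu p)^{1/(2s+1)}$, and set $p_j=p$. On the ellipsoid, $\|\theta-P_j\theta\|^2\le n2^{-2js}$, while $\Psi(2^j;\mu,p)\le\max\{\mu,2^j/(\mu p)\}$. Now apply Theorem 3.2. ∎

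Taking $\mu=n^{1/(4s+1)}$ gives a rate-optimal cone for any single $s$. By (a), every such cone has $\rho_n(t)\ge cn^{-2s/(4s+1)}$ for all $t>s$. It gains nothing from additional smoothness.

## 4 Examples

Let $\Sigma(s)$ be the unit Hölder ball. Its members have derivatives of all orders below $s$ bounded by 1, and those of the highest such order are Hölder with exponent $s-\lceil s\rceil+1$ and constant 1. We identify a function with its values at the design points.

### 4.1 Examples 1 and 2

Let $x_i=i/n$, let $\Delta u_i=u_{i+1}-u_i$, and take $\mathcal I=\{u:\Delta^qu\ge0\}$. Then $\mathcal S$ consists of the polynomials of degree below $q$. The cases $q=1,2,3$ are Sen and Meyer's tests of constant, linear and quadratic fit.

**Theorem 4.1.** For this design, any fixed $q\ge1$ and $s>0$, and large $n$,
$$\rho_n(\Sigma(s))\asymp\Big(\frac{\sqrt{\log n}}n\Big)^{s/(2s+2q)}.$$
For $q=1$, the rate over functions of total variation at most 1 is $n^{-1/4}(\log n)^{1/8}$.

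The exact logarithm comes from the following lemma. It shows that the null fit has squared norm of order $\log n$, yet is only weakly correlated with any bounded function.

**Lemma 4.2.** In this setting, $\delta\asymp\log n$ and $\mathbb E\|\Pi g\|_1\le C\sqrt n$.

The order of $\delta$ is classical for $q=1$. For higher orders see the bounds in Bellec (2018) and Han, Sen and Shen (2022). We include a proof because the $\ell_1$ bound uses the same estimates.

### 4.2 Example 3

**Theorem 4.3.** Let the design be $\{1/m,\dots,1\}^d$, with $n=m^d$ and $d\ge2$ fixed, and let $\mathcal I$ be the cone of evaluations of convex functions. For $s>d/4$ and large $n$,
$$\rho_n(\Sigma(s))\ge c\,(\log n)^{-1/2}\,n^{-2s/(4s+4+\max(d,4))}.$$

## 5 Unbiasedness

Theorem 3.3 of Sen and Meyer (2013) asserts that, under (A1), (A2) and symmetric errors, the power on the double cone is never below the size. This fails already for Gaussian errors. In this section $\alpha$ need not be below $1/2$.

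**Theorem 5.1.** For every $N\ge4$ there are a polyhedral cone $K$ satisfying (A1) and (A2), and a unit vector $e\in K$, with the following property. For every $\alpha\in[2^{2-N},1)$ the test has size exactly $\alpha$, and $\pi(te)<\alpha$ for all sufficiently small $t\ne0$.

The last step of their proof treats the denominator of $T$ as unchanged by the signal, whereas it changes from $\|g\|^2$ to $\|\theta+g\|^2$. With known variance, the acceptance region $\{F\le\text{const}\}$ would be convex and symmetric, and unbiasedness would follow from Anderson (1955). For one-sided tests with unknown variance, see Hu and Wright (1994).

## 6 Discussion

A double cone test has no bandwidth, but the size of its cone acts as one. By Corollary 3.3, no choice of cone removes the resulting trade-off.

Our proofs use Gaussian errors, and they do not cover the quadruple and higher multiple cones that Sen and Meyer also propose. We do not know whether the exponent in Theorem 4.3 is sharp in general. Theorem 5.1 leaves open whether the particular cones of Examples 1 and 2 give unbiased tests.

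## A Appendix: Proofs of Lemmas and Theorems

### A.1 Proof of Theorem 3.1

**Step 0: critical values near 1.** Suppose $a=\sqrt{1-c_\alpha}<\gamma$, for a constant $\gamma\le1/2$ chosen below. Take $p_j=D_j/N$. Then $\lambda\ge\sqrt N/2$ and $\Psi(D_j;\lambda,p_j)\le2\sqrt N$. If $a=0$ the test never rejects, so assume $a>0$.

Let $\varepsilon=(\beta-2\alpha)/4$. Choose a constant $A$ such that $|\|\theta+g\|-\sqrt N|\le A$ with probability at least $1-\varepsilon$ whenever $\|\theta\|^2\le2\sqrt N$. Put
$$M(\theta)=\mathbb P\big(\operatorname{dist}(\theta+g,K)<a(\sqrt N+A)\big).$$
The test rejects exactly when $\min_\pm\operatorname{dist}(\pm Y,K)<a\|Y\|$. Hence $\pi(\theta)\le M(\theta)+M(-\theta)+\varepsilon$. By (2.3) for $K^\circ$,
$$M(0)\le\mathbb P(\operatorname{dist}(g,K)-a\|g\|<2aA)+\varepsilon\le\alpha+C\gamma A+\varepsilon.$$

The function $M$ is smooth and positive. It is log-concave, being a convolution of log-concave functions (Prékopa, 1973). Since $D_j\ge2$, we can choose $\theta\in V_j$ orthogonal to $\nabla M(0)$ with $\|\theta\|^2=R$. Then $M(\pm\theta)\le M(0)$, so
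$$\pi(\theta)\le2\alpha+3\varepsilon+2C\gamma A<\beta$$
for small $\gamma$. Fix this $\gamma$. In the remaining steps $c_\alpha\le1-\gamma^2$, and Lemma 2.2 applies.

**Step 1: $R\le\lambda$.** Choose $\theta\in V_j$ orthogonal to $\bar u$ with $\|\theta\|^2=c_1R$. (The role of $\bar u$ is familiar from Wei, Wainwright and Guntuboyina, 2019.) By (2.2), $U(g+\theta)\le U(g)+Z$, where
$$Z=2|\langle\theta,\Pi g\rangle|+2|\langle\theta,\Pi(-g)\rangle|+2|\langle\theta,g\rangle|+\|\theta\|^2.$$
Each inner product has mean zero and variance at most $\|\theta\|^2$. So $\mathbb EZ\le6\|\theta\|+\|\theta\|^2\le\eta\lambda$ for small $c_1$, and $\pi(\theta)\le2\alpha$.

**Step 2: $R\le D_j/\lambda$.** Let $P$ be the projector onto $V_j$, and write $D=D_j$. Draw $\tilde\theta=\tau Pg'$, where $g'$ is an independent copy of $g$. Then
$$\tilde\theta+g\overset d=g+\kappa Pg,\qquad\kappa=\sqrt{1+\tau^2}-1\le\min(\tau,\tau^2).$$
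Since $\|g+\kappa Pg\|\ge\|g\|$ and $F$ is a seminorm, $U(g+\kappa Pg)\le U(g)+Z$ with
$$Z=2\kappa F(g)F(Pg)+\kappa^2F(Pg)^2.$$
Cauchy–Schwarz and Lemmas 2.1 and 2.2 give a constant $c_2$ such that
$$\kappa\{\mathbb EF(Pg)^2\}^{1/2}\le c_2\quad\Longrightarrow\quad\mathbb E\pi(\tilde\theta)\le2\alpha. \tag{A.1}$$
For $\tau^2=c_1R/D\le c_1/\lambda$ with $c_1$ small, the hypothesis holds by Lemma 2.1(i).

There is a constant $B$, independent of $D$, such that $\|Pg'\|^2/D\in[1/B,B]$ with probability greater than $2\alpha/\beta$. By Markov's inequality, $\mathbb P(\pi(\tilde\theta)\ge\beta)\le2\alpha/\beta$. So some realization $\theta$ has $\pi(\theta)<\beta$ and $c_1R/B\le\|\theta\|^2\le c_1BR$. Take $c_1\le1/B$.

**Step 3: the remaining range.** For any orthogonal projector $P$, write
$$X(g)=\langle Pg,\Pi g\rangle=\langle Pg,\Pi g-\Pi(g-Pg)\rangle+\langle Pg,\Pi(g-Pg)\rangle.$$
The first term is nonnegative, because projection onto a convex set is a monotone map. By independence and Lemma 2.1(i), the second has mean zero and second moment at most $C\lambda^2$. Thus
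$$\mathbb EX\ge0,\qquad \mathbb E|X|\le\mathbb EX+C\lambda.$$
Define $p_j=\mathbb EX/\delta$ with $P$ the projector onto $V_j$. We have $\mathbb E\langle g,\Pi g\rangle=\delta$, and the orthogonal complement of $\bigoplus V_j$ contributes a nonnegative amount to it. So $\sum p_j\le1$.

Now let $\lambda<R\le\min\{D/(\lambda p_j),\sqrt{\lambda D}\}$, which forces $D>\lambda$. With $\tau^2=c_1R/D$,
$$\kappa\le c_1\min\{1/(\lambda p_j),\sqrt{\lambda/D}\}\le c_1.$$
By (2.2), the coupling of Step 2 also allows
$$Z=2\kappa|X(g)|+2\kappa|X(-g)|+\kappa^2\|Pg\|^2.$$
Then $\mathbb EZ\le C\kappa(\lambda^2p_j+\lambda)+\kappa^2D\le Cc_1\lambda$. Lemma 2.2 gives $\mathbb E\pi(\tilde\theta)\le2\alpha$, and we conclude as in Step 2. ∎

### A.2 Proof of Theorem 3.2

**Reductions.** Write $\Psi_j=\Psi(2^j;\mu,p_j)$. If $8\mu^2>2^J$, replace $\mu$ by $2^{(J-3)/2}$ and $p_j$ by $2^{j-J-1}$. The new $\Psi_j$ are at most 16 times the old ones. So we may assume $8\mu^2\le2^J$.

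Let $j_0$ be least with $2^{j_0}\ge8\mu^2$. Halve all the $p_j$ and add $1/2$ to $p_{j_0}$. This at most doubles each $\Psi_j$, and makes $\Psi_{j_0}\le32\mu\le32\Psi_j$ for all $j$. It therefore suffices to treat $j\ge j_0$.

**The cone.** Take $\kappa_0\le1/4$ and a unit vector $e\perp W_J$. Define blocks
$$B_{j_0}=W_{j_0},\qquad B_i=W_i\ominus W_{i-1}\quad(j_0<i\le J),$$
and let $B_{J+1}$ be the orthogonal complement of $W_J\oplus\mathbb Re$ in $\mathcal S^\perp$. Let $Q_i$ be the projector onto $B_i$, and $d_i=\dim B_i$. Sums over $i$ start at $j_0$ and, unless restricted, end at $J+1$. We have $d_i\ge8\mu^2$, $d_{J+1}\ge2^J$, and $\sum_{i\le j}d_i=2^j$ for $j\le J$.

For $i\le J$ put
$$z_i=\frac{\mu^2}{20}\Big(2^{-J/2}+\sqrt{d_i}\sum_{j=i}^Jp_j2^{-j}\Big).$$
Then $\sum_{i\le J}z_i\sqrt{d_i}\le\mu^2/4$. Define $z_{J+1}$ by $\sum_iz_i\sqrt{d_i}=\mu^2$. Thus $z_{J+1}\sqrt{d_{J+1}}\ge3\mu^2/4$, and $z_i\le\mu^2/\sqrt{d_i}\le\sqrt{d_i}/8$ for all $i$. Set
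$$t=\Big(\mu^2-\sum_iz_i^2\Big)^{1/2}\in[\mu/2,\mu],\qquad b_i=\frac{\sqrt{d_i}-z_i}t.$$
These satisfy
$$\sum_ib_iz_i=t,\qquad b_i\ge\frac{7\sqrt{d_i}}{8\mu}\ge1,\qquad\sum_i\frac1{b_i}\le C.$$
The vector $z=(t,(z_i))$ has norm $\mu$. Let
$$K=\Big\{u:\sum_ib_i\|Q_iu\|\le\langle u,e\rangle\Big\}.$$
This cone has $e$ in its interior and lies within angle $\pi/4$ of $e$. So (A1) and (A2) hold.

**The critical value.** The polar cone contains every $y$ with $\langle y,e\rangle=-(t+1)$ and $\|Q_iy\|\le(t+1)b_i$ for all $i$. Write $\|Q_ig\|=\sqrt{d_i}+\xi_i$, so that $\mathbb E\xi_i^2\le2$. Then $\|Q_ig\|-(t+1)b_i=z_i+\xi_i-b_i$. By (2.1) and the triangle inequality,
$$F(g)\le\mu+|\langle g,e\rangle|+1+\sum_i(\xi_i-b_i)_+.$$
Since $(\xi-b)_+\le\xi^2/(4b)$, this is $\mu+O_p(1)$. Lemma 2.1(ii) gives $\lambda\le\mu+C$, with $C$ independent of $\kappa_0$.

**The statistic under the alternative.** Fix $j\in[j_0,J]$ and put
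$$w=\tfrac1{20}\min\{\mu^22^{-j},\ (\mu2^{-j})^{1/2}\}.$$
Form $v=(t,(v_i))$ from $z$ by adding $w\sqrt{d_i}$ to $z_i$ for $i\le j$, and lowering $z_{J+1}$ so that $\sum_ib_iv_i=t$ still holds. Since $b_i/b_{J+1}\le\frac87\sqrt{d_i/d_{J+1}}$, the decrease is at most $\frac87w2^j/\sqrt{d_{J+1}}$. Hence $v_{J+1}\ge0$,
$$\|v-z\|^2\le3w^22^j\le\mu,\qquad \mu/2\le\|v\|\le2\mu.$$
Also, as $\sqrt{d_i}=z_i+tb_i$,
$$\sum_iv_i\sqrt{d_i}=\langle v,z\rangle\ge\mu\|v\|-\tfrac12\|v-z\|^2\ge(\mu-1)\|v\|.$$

Let $E_i=\|Q_i\theta\|^2$ and $h_i=\sqrt{d_i+E_i}-\sqrt{d_i}$. The variables $\|Q_iY\|$ are independent with variance at most 1, and their means are within $d_i^{-1/2}$ of $\sqrt{d_i}+h_i$. Moreover $\sum_i1/d_i\le1$. Both vectors $te\pm\sum_iv_iQ_iY/\|Q_iY\|$ lie in $K$, so
$$F(Y)\ge\frac{\sum_iv_i\|Q_iY\|}{\|v\|}\ge\mu+\frac1{2\mu}\sum_{i\le J}v_ih_i-O_p(1).$$
The definition of $\Psi$ gives $\mu^2p_j2^{-j}/20+w\ge\mu/(20\Psi_j)$. Therefore
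$$F(Y)\ge\mu+\frac{G_j}{40}+\frac{\mu2^{-J/2}}{40}\sum_{i\le J}h_i-O_p(1),\qquad G_j=\frac1{\Psi_j}\sum_{i\le j}\sqrt{d_i}\,h_i. \tag{A.2}$$

**The denominator.** By hypothesis, $\|\theta\|^2\le2\sum_{i\le J}E_i$. The function $x\mapsto\sqrt{N+x}-\sqrt N$ is increasing and subadditive, and it decreases with $N$. So $\|Y\|\le\sqrt N+2\sum_{i\le J}h_i+O_p(1)$, and
$$\sqrt{c_\alpha}\|Y\|\le\mu+\frac{C\mu}{\sqrt N}\sum_{i\le J}h_i+O_p(1).$$
For small $\kappa_0$, the sum here is dominated by the corresponding sum in (A.2). Hence there is a constant $A$ such that $\pi(\theta)\ge\beta$ as soon as $G_j\ge A$ for some $j$.

Suppose instead that $G_j<A$ for all $j\in[j_0,J]$. Since $\Psi_i\le2^i\le2d_i$, we get $h_i\le2A\sqrt{d_i}$ for $i\le J$. Thus
$$E_i=2\sqrt{d_i}h_i+h_i^2\le(2+2A)\sqrt{d_i}h_i.$$
Summing gives $\|P_j\theta\|^2\le(2+2A)A\Psi_j$ for all such $j$. This contradicts the hypothesis when $C$ is large. ∎

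### A.3 Proof of Lemma 4.2

Here let $g$ be standard normal in $\mathbb R^n$ and $\hat u=\Pi(g|\mathcal I)$. Then $\hat u=\Pi g+\Pi(g|\mathcal S)$, and $\mathbb E\|\Pi(g|\mathcal S)\|^2=q$. So it suffices to prove both claims for $\hat u$.

**Lower bound.** For $1\le j\le\log_2n$, let $u^j\in\mathcal I$ be the unit vector in the direction of $((-1)^q\exp(-i2^{-j}))_{i\le n}$. Then $0\le\langle u^j,u^l\rangle\le C2^{-|j-l|/2}$, so the Gram matrix has bounded norm. With $u=\sum_j\langle g,u^j\rangle_+u^j\in\mathcal I$, the inequality $\langle g,u\rangle\le\|\hat u\|\|u\|$ gives
$$\|\hat u\|^2\ge c\sum_j\langle g,u^j\rangle_+^2.$$
Hence $\mathbb E\|\hat u\|^2\ge c\log n$.

**Interior estimates.** Let $\omega(i)=\min(i,n+1-i)$ and $\ell_j=n2^{-j}$. Define shells
$$A_1=\{\omega>n/4\},\qquad A_j=\{\ell_j/2<\omega\le\ell_j\}\quad(j\ge2).$$
Let $J$ be the last index for which $\ell_J$ exceeds a large constant. Let $y_j$ be the norm of $\hat u$ on $A_j$, with $y_0=0$, and put $\bar y_j^2=y_{j-1}^2+y_j^2+y_{j+1}^2$. We claim that
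$$|\Delta^l\hat u_i|\le C\ell_j^{-l-1/2}\bar y_j\qquad(i\in A_j,\ 0\le l<q,\ j\le J). \tag{A.3}$$

The shell $A_j$ consists of at most two intervals. Each can be extended by $\ell_j/5$ on both sides without leaving $A_j$ and its neighbouring shells. Average $\Delta^l\hat u$ against a smooth probability weight of width of order $\ell_j$ inside the extended interval. By summation by parts and Cauchy–Schwarz, this average obeys the bound in (A.3).

Since $\Delta^{q-1}\hat u$ is nondecreasing, it lies between its averages over the left and right margins. This proves (A.3) for $l=q-1$. For smaller $l$, the value $\Delta^l\hat u_i$ differs from an average over the original interval by at most $C\ell_j\max_{A_j}|\Delta^{l+1}\hat u|$. Downward induction proves the claim.

So on each interval of $A_j$, the supremum and total variation of $\hat u$ are at most $C\ell_j^{-1/2}\bar y_j$ (for $q=1$, use monotonicity). Summation by parts and Doob's inequality give
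$$|\langle g,\hat u\rangle_{A_j}|\le M_j\bar y_j,\qquad\mathbb EM_j^2\le C,$$
where $M_j$ is $C\ell_j^{-1/2}$ times the largest absolute partial sum of $g$ on those intervals. Only boundedly many indices lie outside $A_1\cup\dots\cup A_J$. Since $\|\hat u\|^2=\langle g,\hat u\rangle$, Cauchy–Schwarz yields $\mathbb E\|\hat u\|^2\le C\log n$.

**Localization.** This step is a discrete form of the hole-filling argument of elliptic regularity theory. For $j\le J$, let $I=A_1\cup\dots\cup A_j$, an interval. Let $v$ equal $\hat u$ on $I$, and continue it on each side by the polynomial of degree below $q$ through the nearest $q$ values.

Each entry of $\Delta^qv$ is either zero or the corresponding entry of $\Delta^q\hat u$. So $\hat u\pm v\in\mathcal I$, whence $\langle g-\hat u,v\rangle=0$. By (A.3) and Newton's interpolation formula, $|v|\le C\ell_j^{-1/2}\bar y_j$ off $I$. Therefore
$$\sum_{i\le j}y_i^2=\langle g,\hat u\rangle_I+\langle g-\hat u,v\rangle_{I^c}\le\sum_{i\le j}M_i\bar y_i+C\zeta_j\bar y_j+C\bar y_j\sum_{i>j}2^{(j-i)/2}y_i.$$
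Here $\zeta_j$ is the norm of the projection of $g$ onto the piecewise polynomials of degree below $q$ on the two parts of $I^c$, so $\mathbb E\zeta_j^2\le2q$.

Put $a_i=\mathbb Ey_i^2$. The first sum on the right has mean at most $Cj+\frac12\sum_{i\le j+1}a_i$. Applying Young's inequality to the other terms gives
$$\sum_{i\le j}a_i\le Cj+C\sum_{i\ge j-1}2^{(j-i)/2}a_i.$$
This also holds for $j>J$, where the left side is at most $C\log n\le C'j$.

Multiply by $x^j$, with $3/4\le x<1$, and sum over $j\ge1$. Since $\sqrt2\,x\ge3\sqrt2/4>1$, the finite sum $S=\sum_ix^ia_i$ satisfies
$$\frac S{1-x}\le\frac C{(1-x)^2}+C'S,$$
with $C,C'$ independent of $x$. Fixing $x$ close enough to 1 gives $S\le C$. Finally,
$$\mathbb E\|\hat u\|_1\le\sum_i\sqrt{2\ell_ia_i}\le\Big(2nS\sum_i(2x)^{-i}\Big)^{1/2}\le C\sqrt n.\qquad∎$$

### A.4 Proof of Theorem 4.1

Lemmas 2.1 and 4.2 give $\lambda\asymp\sqrt{\log n}$, so $c_\alpha\to0$. Put $h=(\sqrt{\log n}/n)^{1/(2s+2q)}$. The claimed rate is $h^s$.

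**Lower bound.** Let $\chi\ge0$ be smooth, nonzero and supported in $[1/4,3/4]$. Write $\nabla w(x)=n\{w(x-1/n)-w(x)\}$, and set
$$\psi=\nabla^q\chi,\qquad\theta=a\nabla^q\{\chi(x)\sin(x/h)\},\qquad a=c_1h^{s+q}.$$
Up to sign, $\nabla^qw$ is a local average of $w^{(q)}$. Hence $\|\psi\|_\infty\le C$, and $\theta\in\Sigma(s)$ for small $c_1$. Since $h\to0$ and $nh\to\infty$, also $\|\theta\|^2\asymp c_1^2nh^{2s}$.

Summation by parts gives $\langle\nabla^qw,u\rangle=n^q\sum_iw(x_i)\Delta^qu_i$ for $w$ supported in $[1/4,3/4]$. So $\theta,\psi\perp\mathcal S$, and
$$|\langle\theta,u\rangle|\le a\langle\psi,u\rangle\qquad(u\in K).$$
By (2.1), $f(\pm(g+\theta))\le f(\pm g+a\psi)$. Then (2.2) gives $U(g+\theta)\le U(g)+Z$, with
$$Z=2a\sum_\pm|\langle\psi,\Pi(\pm g)\rangle|+a^2\|\psi\|^2+2c_\alpha|\langle\theta,g\rangle|.$$
By Lemma 4.2, $\mathbb EZ\le C(a\sqrt n+na^2+\lambda^2/\sqrt n)$. As $na^2=c_1^2\sqrt{\log n}$, this is at most $\eta\lambda$ for small $c_1$ and large $n$. Lemma 2.2 gives $\pi(\theta)\le2\alpha<\beta$.

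**Upper bound.** Let $\theta$ be a member of $\Sigma(s)$ minus its least squares polynomial. Its Hölder norm is at most $C$. Write $\|\theta\|^2=n\rho^2$, so that $\rho\le1$, and suppose $\rho\ge Bh^s$ with $B\ge1$. We first find $u\in K$ with
$$\|u\|_\infty\le1,\qquad|\langle\theta,u\rangle|\ge cn\rho^{1+q/s}. \tag{A.4}$$

Take a design point where $|\theta|\ge\rho$, and an interval $I\subset[0,1]$ of length $\ell=c_3\rho^{1/s}$ containing it. Let $p$ be the Taylor polynomial of degree below $s$ at that point. Then $|\theta-p|\le Cc_3^s\rho$ on $I$, and $M=\max_I|p|\ge\rho$.

Put $v=\chi_Ip/M$, where $\chi_I$ is $\chi$ rescaled to $I$. We have $n\ell\to\infty$, and all norms on polynomials of bounded degree are equivalent. So, for small $c_3$,
$$\langle\theta,v\rangle\ge n\ell(cM-Cc_3^s\rho)\ge c'n\ell\rho,\qquad\int|v^{(q)}|\le C\ell^{1-q}.$$
Taylor's formula gives $v(x)=\int_0^1(x-t)_+^{q-1}v^{(q)}(t)\,dt/(q-1)!$. Hence $|\langle\theta,(\cdot-t)_+^{q-1}\rangle|\ge cn\ell^q\rho$ for some $t$. This truncated power lies in $\mathcal I$. Removing its least squares polynomial and dividing by a constant proves (A.4).

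Since $\pi$ is even, we may assume $\langle\theta,u\rangle>0$. Put
$$b=\sqrt n\rho^{1+q/s}\ge B(\log n)^{1/4}.$$
Lemma 4.2 gives $|\langle\bar u,u\rangle|\le C\sqrt n$, so $\langle\theta-\bar u,u\rangle\ge cb\sqrt n$. Use the competitors $\Pi g+tu$, with $t\ge0$, and $\Pi g$ in (2.1):
$$\begin{aligned}\mathbb Ef(g+\theta)&\ge\delta+2\langle\theta,\bar u\rangle+2t\langle\theta-\bar u,u\rangle-t^2n,\\ \mathbb Ef(g-\theta)&\ge\delta-2\langle\theta,\bar u\rangle.\end{aligned}$$
Add these and optimize over $t$. It follows that one of $f(\pm Y)$ has mean at least $\delta+cb^2$. As $\operatorname{Var}\|\Pi(\pm Y)\|\le1$,
$$F(Y)\ge\sqrt\delta+c\min(b^2/\sqrt\delta,\ b)-O_p(1).$$
On the other hand, Lemma 2.1(ii) gives
$$\sqrt{c_\alpha}\|Y\|\le\sqrt\delta+C\lambda\rho^2+O_p(1).$$
If $\lambda\rho^2\le1$, the power is at least $\beta$ for large $B$, because $b^2/\sqrt\delta\ge cB^2$ and $b\to\infty$. If $\lambda\rho^2>1$, then $b\ge n^{1/4}$ for large $n$, which dominates $\lambda$. This proves the Hölder rate.

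For $q=1$, the bounded variation ball contains $\Sigma(1)$, which gives the lower bound. A centred member of that ball is $\theta=u_1-u_2$, with $u_i\in K$ and $\|u_i\|_\infty\le1$. So $\max_i|\langle\theta,u_i\rangle|\ge n\rho^2/2$. This is (A.4) with $s=q=1$, and the rest of the argument is unchanged. ∎

### A.5 Proof of Theorem 4.3

On a regular grid in a cube, the convex least squares estimator has empirical risk tending to zero at affine functions (Kur, Gao, Guntuboyina and Sen, 2020, Theorem 2.1). Thus $\delta=o(n)$, so $c_\alpha\to0$ and (A.1) is available.

Let $h$ be the largest multiple of $1/m$ not exceeding $n^{-2/(4s+4+\max(d,4))}$. Since $s>d/4$, we have $mh\to\infty$. Place $D\asymp h^{-d}$ disjoint grid-aligned cubes of side $h$ in $[1/4,3/4]^d$. Let $\chi_j$ be a fixed smooth bump with values in $[0,1]$, rescaled to the middle of cube $j$.

Let $L$ be $m^2$ times the centred second difference in the first coordinate, and put $\psi_j=h^2L\chi_j$. These functions have disjoint supports and are orthogonal to $\mathcal S$. They have a common squared norm of order $nh^d$, and Hölder norm at most $Ch^{-s}$.

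Take a fixed smooth $\chi_0\ge0$, supported in the open unit cube and equal to 1 on $[1/4,3/4]^d$. For $u\in K$ we have $Lu\ge0$ at interior grid points. Hence
$$\sum_{j=1}^D|\langle\psi_j,u\rangle|=h^2\sum_{j=1}^D\langle\chi_j,Lu\rangle\le h^2\langle L\chi_0,u\rangle\le Ch^2\sqrt n\,\|u\|.$$
Let $P$ project onto the span of the $\psi_j$. Then $F(Pg)$ is at most $Ch^{2-d/2}$ times the largest of $D$ absolute standard normals, so
$$\{\mathbb EF(Pg)^2\}^{1/2}\le Ch^{2-d/2}\sqrt{\log n}.$$

Take $\tau=c_1h^s(nh^d/\log n)^{1/2}$ with $c_1$ small. With probability tending to 1, the signal $\tilde\theta=\tau Pg'$ lies in $\Sigma(s)$ and satisfies $\|\tilde\theta\|^2\ge cc_1^2nh^{2s}/\log n$. Since $\kappa\le\min(\tau,\tau^2)$,
$$\kappa\{\mathbb EF(Pg)^2\}^{1/2}\le Cc_1\min\{\sqrt n\,h^{s+2},\ nh^{2s+2+d/2}\}\le Cc_1.$$
By (A.1), $\mathbb E\pi(\tilde\theta)\le2\alpha<\beta$. So one of these realizations has power below $\beta$. ∎

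### A.6 Proof of Theorem 5.1

**The cone.** Let $L\subset\mathbb R^3$ be generated by
$$a_i=\big(\sqrt{\cos(\pi/5)},\ \cos(2\pi i/5),\ \sin(2\pi i/5)\big),\qquad i\bmod5.$$
We have $\langle a_i,a_{i\pm2}\rangle=0$ and $\langle a_i,a_{i\pm1}\rangle>0$. So the $a_i$ are also the inner normals of the five facets, and $L^\circ=-L$.

The angle $\vartheta$ between adjacent generators has cosine $(\sqrt5-1)/2$, so $\pi/5<\vartheta<3\pi/10$. By the face description and self-duality, the intrinsic volumes of $L$ are
$$v_1=v_2=\frac{5\vartheta}{4\pi}=\frac38-\varepsilon,\qquad v_0=v_3=\frac18+\varepsilon,\qquad0<\varepsilon<\frac18.$$
Put $L'=\mathbb R_+^{N-4}\times L$ and $K=\mathbb R_+\times L'$, and let $e$ be the first coordinate vector. Then $K^\circ=-K$, so (A1) and (A2) hold. The intrinsic volumes $w_i$ of $L'$ have generating polynomial
$$V(z)=\Big(\frac{1+z}2\Big)^{N-1}+\varepsilon'(1+z)^{N-3}(1-z)^2,\qquad\varepsilon'=2^{4-N}\varepsilon.$$

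**The size.** Let $B=\|\Pi g\|^2/\|g\|^2$. Self-duality gives $T(g)=\max(B,1-B)$. The only atom of $T(g)$ is at 1, and it has mass $2\mathbb P(g\in K)=2^{4-N}v_3<2^{2-N}$. So $x=c_\alpha$ lies in $(1/2,1)$, and the size is exactly $\alpha$.

**The local power.** The function $t\mapsto\pi(te)=\mathbb E[e^{tg_1-t^2/2}\mathbf 1\{T(g)>x\}]$ is smooth and even. Its second derivative at zero is
$$\Gamma=2\,\mathbb E[(g_1^2-1)\mathbf 1\{B>x\}].$$
It remains to show that $\Gamma<0$.

Condition on the sign of $g_1$ and on the mixture index for $L'$. Then $B$ has the $\mathrm{Beta}(i/2,(N-i)/2)$ law for some $i$, and is independent of $\|g\|^2$. There are two ways to obtain a given $i$:

- With probability $w_{i-1}/2$, $g_1^2$ is one of the $i$ squares in the numerator, and $\mathbb E(g_1^2\mid B)=NB/i$.
- With probability $w_i/2$, it is one of the other $N-i$ squares, and $\mathbb E(g_1^2\mid B)=N(1-B)/(N-i)$.

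The cases $i=0$ and $i=N$ contribute nothing, since $B$ is then constant. For $0<i<N$, integrating the Beta density gives
$$H_i:=\mathbb E[(NB-i)\mathbf 1\{B>x\}]=\frac{2x^{i/2}(1-x)^{(N-i)/2}}{\mathrm B(i/2,(N-i)/2)},$$
where $\mathrm B(\cdot,\cdot)$ is the beta function. Hence
$$\Gamma=\sum_{i=1}^{N-1}\frac{m_iH_i}{i(N-i)},\qquad m_i=(N-i)w_{i-1}-iw_i.$$
The $m_i$ have generating polynomial
$$\sum_im_iz^{i-1}=(N-1)V(z)-(1+z)V'(z)=4\varepsilon'(1+z)^{N-3}(1-z).$$
Therefore
$$m_i=4\varepsilon'\Big\{\binom{N-3}{i-1}-\binom{N-3}{i-2}\Big\}.$$
So $m_{N-i}=-m_i$, and $m_i>0$ for $i<N/2$. Since $x>1/2$, we also have $H_i<H_{N-i}$ for $i<N/2$. Pairing $i$ with $N-i$ gives $\Gamma<0$. ∎
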